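# A sharp threshold for estimating the effect of many joint interventions from observational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the effect of $k$ simultaneous interventions from $n$ observations of an unknown sparse high-dimensional linear structural equation model. Nandy, Maathuis and Richardson proved that their joint-IDA method is consistent for $k=2$. We show that, with no further assumptions, a variant of it is consistent uniformly over all intervention sets of size up to a constant times $\log n$, and we give rates. For Gaussian models with condition number at most $\kappa$ we find the exact constant. Consistent estimation in Wasserstein distance has its threshold at $k=\log n/(2\log\lambda(\kappa))$, where $1/\lambda(\kappa)$ is the elliptic modulus with nome $1/\kappa$. Above the threshold, even the sign of an identified effect of size about one cannot be learned. This holds for every $\kappa>1$, with a known graph of bounded degree and under strong faithfulness.

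## 1. Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so they yield a multiset of possible effects rather than one effect. For single interventions in linear structural equation models (SEMs), the IDA method [9] estimates this multiset. Nandy, Maathuis and Richardson [11] extended it to joint interventions, such as knockouts of several genes. Their joint-IDA estimators are defined for any number $k$ of intervention nodes, and their Theorems 6.1 and 6.2 establish high-dimensional consistency for $k=2$ and Gaussian errors.

In this paper, we determine how large $k$ can be. We first extend the consistency result to $k\le c\log n$, uniformly over intervention sets and with explicit rates. We then show that, for condition number $\kappa>1$, the critical cardinality is

$$
k_n^*=\frac{\log n}{2\log\lambda(\kappa)},\qquad
\lambda(\kappa)=\frac{\sqrt\kappa}{4}\prod_{j=1}^\infty\left(\frac{1+\kappa^{-(2j-1)}}{1+\kappa^{-2j}}\right)^4>1. \tag{1}
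$$

For $\kappa=10$, $100$ and $1000$, the factor $\lambda(\kappa)$ is about $1.12$, $2.60$ and $7.94$.

The threshold arises because an intervention can cut paths that cancel other paths. A well-conditioned system may then become explosive, as with unstable zero dynamics in control theory. We prove that the worst-case growth per intervention node is exactly $\lambda(\kappa)$. Estimation fails once $\lambda(\kappa)^k$ outgrows $\sqrt n$.

The closest later work is that of Chakrabortty, Nandy and Li [4]. Building on [10], they extend the consistency of IDA-type estimators to sub-Gaussian errors under eigenvalue bounds, and they derive limiting distributions. Their focus is on single intervention effects and products of two such effects. Guo and Perković [6] give an estimator of identified joint effects that is efficient among regular covariance-based estimators, for a fixed and given equivalence class. For discrete models with a known graph, [3] gives finite-sample guarantees for interventions of bounded size. To our knowledge, no earlier analysis of joint-IDA lets $k$ grow or gives a lower bound in terms of $k$. Our lower bound also differs in kind from that of [13], which rests on nearly unfaithful distributions.

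The proofs are collected in Appendices A–C.

## 2. Preliminaries

### 2.1. Linear structural equation models

We use the graph terminology of [11]. Let $X=(X_1,\dots,X_p)^T$ satisfy $X=B^TX+\epsilon$, where $B$ is supported on the edges of a DAG. The errors are independent, with mean zero and finite positive variances. Let $\Sigma=\mathrm{Cov}(X)$. Let $\mathcal M$ be the Markov equivalence class of the DAG, which consists of all DAGs with the same skeleton and v-structures and is represented by a CPDAG.

Throughout, $\mathrm{Var}(\cdot\mid S)$, $\mathrm{Cov}(\cdot,\cdot\mid S)$ and the partial correlation $\rho_{ij|S}$ refer to residuals of linear regressions on $X_S$. We write $\beta_{ij|S}$ for the coefficient of $X_i$ when $X_j$ is regressed on $X_i$ and $X_S$. The spectral norm is $\|\cdot\|$. The condition number of a covariance matrix is the ratio of its extreme eigenvalues.

The law $N(0,\Sigma)$ is Markov to every $G\in\mathcal M$. Regressing each $X_i$ on its parents $\mathrm{PA}_i(G)$ therefore gives a weight matrix $B(G)$ and uncorrelated residuals $e_i$, with variances $\sigma_i^2$. Put $T=T(G)=(I-B(G))^{-1}$, so that $X=T^Te$. Then $T_{ii}=1$, and $T_{ij}=0$ unless $j$ is a descendant of $i$. For proper descendants,

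$$
T_{ij}=\mathrm{Cov}(e_i,X_j)/\sigma_i^2=\beta_{ij|\mathrm{PA}_i(G)}. \tag{2}
$$

### 2.2. Possible total joint effects

Let $A\subseteq\{1,\dots,p-1\}$ and $i\in A$. Define $\theta_i^A(G)$ as the sum, over directed paths from $i$ to $p$ that avoid $A\setminus\{i\}$, of the products of the edge weights. For the causal DAG this equals $\partial\,\mathrm E[X_p\mid do(x_A)]/\partial x_i$. Our target is the multiset

$$
\Theta_i^A=\{\theta_i^A(G):G\in\mathcal M\}.
$$

For multisets with empirical quantile functions $Q$ and $Q'$, set

$$
d_\infty=\sup_{0<t<1}|Q(t)-Q'(t)|,\qquad d_1=\int_0^1|Q(t)-Q'(t)|\,dt .
$$

For multisets of equal size, $d_\infty$ is the distance used in [11]. It controls the minimum absolute value, and the Wasserstein distance $d_1$ controls the average. The multisets of [11] agree with ours up to a common factor in the multiplicities [11, Theorem 5.1], which affects neither distance.

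## 3. Joint interventions of arbitrary cardinality

In this section we fix $G\in\mathcal M$ and a set $A$ of size $k$, listed in a causal ordering of $G$. Thus $T_{AA}$ is upper triangular with unit diagonal.

### 3.1. Oracle version

Splitting each directed path from $A$ to $p$ at its last vertex in $A$ gives $T_{Ap}=T_{AA}\theta^A$. Hence

$$
\theta^A=(T_{AA})^{-1}T_{Ap}. \tag{3}
$$

This is a matrix form of the recursive regressions (RRC) of [11]. Linear relations of this type also appear in [7].

### 3.2. Amplification by joint interventions

The inverse in (3) can be large even when $T$ is well conditioned. The next theorem gives its exact order of growth. Write $F(A,G)=A\cup\bigcup_{i\in A}\mathrm{PA}_i(G)$.

**Theorem 3.1** (Maximal amplification). *Let $\kappa>1$.*

1. *If the covariance matrix of $X_{F(A,G)}$ has condition number at most $\kappa$, then*
$$
\|(T_{AA})^{-1}\|\le \frac{20\kappa}{(\sqrt\kappa-1)^2}\,\lambda(\kappa)^k .
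$$
2. *There is $c_\kappa>0$ such that, for all large $k$, some Gaussian linear SEM on $2k$ variables with condition number at most $\kappa$ has a joint effect with $|A|=k$ and $|\theta_i^A|\ge c_\kappa\lambda(\kappa)^k$.*

### 3.3. Sample version

Suppose that we observe $n$ independent copies of $X$. Let $\hat T_{ij}$ be the least squares estimate of (2), without intercept, if $j$ is a proper descendant of $i$ in $G$. Set $\hat T_{ii}=1$, and set all other entries to zero. The *ordered RRC estimator* is

$$
\hat\theta^A(G)=(\hat T_{AA})^{-1}\hat T_{Ap}. \tag{4}
$$

It differs from RRC by setting the estimated effects on all non-descendants to zero. The resulting triangular form is the reason that the next bound contains $\lambda^k$ rather than $\lambda^{2k}$.

**Proposition 3.1** (Propagation of errors). *Let $\lambda\ge1$ and $M=\sum_{j=0}^{k-1}\lambda^{-j}$. Suppose that $|((T_{AA})^{-1})_{st}|\le H\lambda^{t-s}$ for $1\le s\le t\le k$, and that the entries of $T_{Ap}$ are at most $\sqrt v$ in absolute value. If every entry of $\hat T_{AA}$ and $\hat T_{Ap}$ has error at most $\delta\le 1/(2kMH)$, then*

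$$
\|\hat\theta^A-\theta^A\|_\infty\le 2H(1+M^2H\sqrt v)\,k\lambda^k\delta .
$$

## 4. Estimation from observational data

### 4.1. The estimator

We follow the joint-IDA scheme.

1. Run the PC algorithm [14], accepting a conditional independence when $|\hat\rho_{ij|S}|\le c_n/2$, with $c_n$ as in (A4) below.
2. Let $\hat\Theta_i^A$ be the multiset of the values $\hat\theta_i^A(G)$ over the estimated equivalence class. If the output of step 1 is not a CPDAG, return $\{0\}$.

A vertex outside $\mathrm{PA}_i\cup\{i\}$ is a descendant of $i$ exactly when $\mathrm{PA}_i$ does not d-separate it from $i$. So (4) depends only on the CPDAG and the parent sets of $A$, and the semi-local algorithm of [11] can replace the listing of all DAGs.

### 4.2. High-dimensional consistency

The model and the cardinality $k_n$ may now depend on $n$. The constants in the following assumptions do not.

- **(A1)** (Sub-Gaussian errors and faithfulness) $\|\epsilon_i\|_{\psi_2}\le C_0\mathrm{Var}(\epsilon_i)^{1/2}$ for all $i$, and $\rho_{ij|S}=0$ only if $S$ d-separates $i$ and $j$.
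- **(A2)** (Dimension) $p_n=O(n^a)$ for some $a>0$.
- **(A3)** (Sparsity) The maximum degree $q_n$, taken to be at least one, is $O(n^{1-b})$ for some $0<b\le1$.
- **(A4)** (Partial correlations) Every nonzero $\rho_{ij|S}$ with $|S|\le q_n$ has absolute value at least $c_n$, where $c_n^{-1}=O(n^d)$ for some $0<d<b/2$.
- **(A5\*)** (Variance ratios) $\mathrm{Var}(X_j\mid \mathrm{PA}_i(G))\le v\,\mathrm{Var}(X_i\mid \mathrm{PA}_i(G))$ for all $i<p_n$, $j\le p_n$ and $G\in\mathcal M$.

These are the assumptions of [11, Theorem 6.1], with Gaussianity relaxed and the upper bound on partial correlations removed. None of them involves $k_n$. For the sharp constant we use an analogue of assumption (A5′) of [11].

- **(A6)** (Local conditioning) For some $\kappa>1$, the covariance matrix of $X_{F(A,G)}$ has condition number at most $\kappa$ whenever $|A|\le k_n$ and $G\in\mathcal M$.

If $\Sigma$ has condition number at most $\kappa$, then (A6) holds, and (A5\*) holds with $v=\kappa$. Define

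$$
D_\infty=\max_{|A|\le k_n}\max_{i\in A}d_\infty(\hat\Theta_i^A,\Theta_i^A),
$$

and define $D_1$ in the same way from $d_1$. Let $u_n\le q_n$ be the largest number of undirected edges at a vertex of the CPDAG.

**Theorem 4.1** (Consistency for growing cardinality). *Assume (A1)–(A4) and (A5\*). Let $\lambda=1+\sqrt v$, or let $\lambda=\lambda(\kappa)$ if (A6) also holds. The estimated CPDAG is correct with probability tending to one, and each bound below holds whenever the stated rate tends to zero.*

1. *For sub-Gaussian errors,*
$$
D_\infty=O_P\Big(k_n\lambda^{k_n}\sqrt{q_n\log (n)/n}\Big).
$$
2. *For Gaussian errors,*
$$
D_\infty=O_P\Big(k_n\lambda^{k_n}\sqrt{(u_n+\log n)/n}\Big),\qquad
D_1=O_P\Big(k_n\lambda^{k_n}\sqrt{\log (n)/n}\Big).
$$

In particular, the assumptions made in [11] for $k=2$ already give $D_\infty\to0$ in probability for $k_n\le c\log n$, for any $c<b/(2\log(1+\sqrt v))$.

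### 4.3. Sharpness

The next theorem shows that no estimator improves the exponent of $n$ in the bound on $D_1$ under (A6).

**Theorem 4.2** (Lower bound). *Fix $\kappa>1$ and $d,s,\alpha>0$. Put*

$$
t_n=\min\{1,\;n^{s\log\lambda(\kappa)-1/2-\alpha}\}.
$$

*For all large $n$ there are a DAG with $O(\log n)$ vertices and bounded degree, a set $A$ of size $\lfloor s\log n\rfloor$, a vertex $i\in A$, and two Gaussian linear SEMs $P_+$ and $P_-$ on this DAG, with the following properties.*

1. *Both are faithful, satisfy the bound in (A4) with $c_n=n^{-d}$, and have covariance matrices with condition number at most $\kappa$.*
2. *For some $\theta_n\in[t_n,2t_n]$, we have $\theta_i^A(G)=\pm\theta_n$ under $P_\pm$, for every $G\in\mathcal M$.*
3. *The total variation distance between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ tends to zero.*

Adding isolated vertices gives the same result in any larger dimension.

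**Corollary 4.1** (Threshold). *Fix $a,b,d,\kappa$ and $v\ge\kappa$. Consider sequences of Gaussian models that satisfy (A1)–(A4), (A5\*) and (A6), and let $k_n^*$ be as in (1).*

1. *If $\limsup k_n/k_n^*<1$, then $D_1\to0$ in probability. The same holds for $D_\infty$ if, in addition, $u_n\le n^{o(1)}$ or $\limsup k_n/k_n^*<b$.*
2. *If $\liminf k_n/k_n^*>1$, then every estimator satisfies $\liminf P(D_\infty\ge D_1\ge1)\ge1/2$ along some such sequence of bounded degree. This holds even if the estimator is given the causal DAG.*

The threshold is therefore exact for $d_1$ over the whole range of $a,b,d$. For $d_\infty$ it is exact when $u_n\le n^{o(1)}$.

## 5. Discussion

We have shown that the consistency of joint-IDA extends from two intervention nodes to logarithmically many, and that sparsity, strong faithfulness and good conditioning cannot take it further.

The threshold concerns the worst case, and stable systems allow more. By (3), the off-diagonal entries of $(T_{AA})^{-1}$ are, up to sign, joint effects among the vertices of $A$. If these are uniformly bounded, Proposition 3.1 applies with $\lambda=1$. The proof of Theorem 4.1 then gives $D_\infty=O_P(k_n^3\sqrt{q_n\log (n)/n})$ whenever this rate tends to zero, which permits polynomially many interventions.

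Some questions remain open. For $d_\infty$ with polynomially growing $u_n$, and for non-Gaussian errors with polynomially growing $q_n$, our results only place the threshold between $bk_n^*$ and $k_n^*$. We also do not know the best constant under (A5\*) alone.

## Appendix A. Proofs for Section 3

### A.1. A conformal map

Put $K=\sqrt\kappa$, and let

$$
\mathcal E=\{\zeta\in\mathbb C:|\zeta-1|+|\zeta+1|<K+K^{-1}\}.
$$

Let $\varphi$ map the unit disc $\mathbb D$ conformally onto this ellipse, with $\varphi(0)=1$ and $\varphi'(0)<0$. Since $\partial\mathcal E$ is analytic, $\varphi$ is univalent on a neighborhood of $\overline{\mathbb D}$. By symmetry it is real and decreasing on $(-1,1)$, and $\varphi(r)=-1$ for a unique $r\in(0,1)$.

We claim that $r=1/\lambda(\kappa)$. The map $\varphi$ sends $\mathbb D\setminus[0,r]$ onto $\mathcal E\setminus[-1,1]$, which is the conformal image of $\{1<|z|<K\}$ under $(z+z^{-1})/2$. The Grötzsch ring $\mathbb D\setminus[0,r]$ has modulus $\pi\mathcal K(\sqrt{1-r^2})/(2\mathcal K(r))$, where $\mathcal K$ is the complete elliptic integral of the first kind [2]. This modulus equals $\log K$, so the nome $x=\exp\{-\pi\mathcal K(\sqrt{1-r^2})/\mathcal K(r)\}$ equals $1/\kappa$. The claim follows from Jacobi's formula [2],

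$$
r=4\sqrt x\prod_{j\ge1}\left(\frac{1+x^{2j}}{1+x^{2j-1}}\right)^4 .
$$

In particular, $\lambda(\kappa)>1$.

### A.2. Proof of Theorem 3.1, part 1

We express $(T_{AA})^{-1}$ through a resolvent and bound the resolvent by interpolation on the spectrum, a technique used in [12, 15]. The numerical range of a square matrix $Z$ is $W(Z)=\{x^*Zx:\|x\|=1\}$. The Crouzeix–Palencia theorem [5] states that

$$
\|f(Z)\|\le(1+\sqrt2)\max_{W(Z)}|f|
$$

for every $f$ that is holomorphic near $W(Z)$.

List $F=F(A,G)$ in the causal ordering, and write $\Sigma_{FF}=R^TR$ with $R$ upper triangular and of positive diagonal. For $i\in A$, the predecessors of $i$ in $F$ include its parents and none of its descendants. The residual of $X_i$ on them is therefore $e_i$. By (2), $R_{AA}=DT_{AA}$, where $D=\mathrm{diag}(\sigma_i:i\in A)$.

Let $\Pi$ be the coordinate projection onto $A$, and set

$$
V=R^{-1}(2\Pi-I)R,\qquad Z=V_{AA}=2(R^{-1})_{AA}R_{AA}-I .
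$$

The matrix $V$ is an involution, and involutions are known to have elliptical numerical ranges [16]. We need the following explicit inclusion. For a unit vector $x$, put $y=Rx$, $y'=R^{-T}x$ and $\zeta=x^*Vx$. Then

$$
|1+\zeta|+|1-\zeta|=2|y'^*\Pi y|+2|y'^*(I-\Pi)y|\le2\|y\|\|y'\|\le K+K^{-1}.
$$

The last step is Kantorovich's inequality, $(x^*\Sigma_{FF}x)(x^*\Sigma_{FF}^{-1}x)\le(\kappa+1)^2/(4\kappa)$. Hence $W(Z)\subseteq W(V)\subseteq\overline{\mathcal E}$.

Let $\chi=\varphi^{-1}$. Since $\chi(-1)=r$, the function

$$
f(\zeta)=\frac{1-(\chi(\zeta)/r)^k}{1+\zeta}
$$

is holomorphic near $\overline{\mathcal E}$. The matrix $Z$ is upper triangular with unit diagonal, and $\chi(1)=0$. Thus $\chi(Z)^k=0$, and so $f(Z)=(I+Z)^{-1}$.

On $\partial\mathcal E$ we have $|\chi|=1$ and $|1+\zeta|\ge(K-1)^2/(2K)$. The maximum principle and the Crouzeix–Palencia theorem give

$$
\|(I+Z)^{-1}\|\le\frac{4(1+\sqrt2)K}{(K-1)^2}\,r^{-k}.
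$$

Finally, $(T_{AA})^{-1}=2(I+Z)^{-1}(R^{-1})_{AA}D$, and $\|(R^{-1})_{AA}D\|\le\|R^{-1}\|\|R\|\le K$. Since $8(1+\sqrt2)<20$, the bound follows. ∎

### A.3. Proof of Theorem 3.1, part 2

Let $\omega(z)=(r-z)/(1-rz)$. The functions $(1+\varphi)/(2\omega)$ and $(1-\varphi)/(2z)$ are holomorphic and zero-free on a disc of radius greater than one, and they are positive at $0$. Let $f_1$ and $f_2$ be square roots of them with real Taylor coefficients, and define

$$
\Lambda(z)=\begin{pmatrix}f_1(z)&-zf_2(z)\\ f_2(z)&\omega(z)f_1(z)\end{pmatrix}=\sum_{j\ge0}\Lambda^{(j)}z^j. \tag{5}
$$

Then $\det\Lambda=(1+\varphi)/2+(1-\varphi)/2=1$. On the unit circle, the squared Frobenius norm of $\Lambda$ is $|1+\varphi|+|1-\varphi|=K+K^{-1}$. Its singular values there are therefore $K^{1/2}$ and $K^{-1/2}$.

Let $\mathsf T_N(\Lambda)$ be the $2N\times2N$ matrix whose $(s,t)$ block is $\Lambda^{(s-t)}$ for $s\ge t$, and zero otherwise. It is lower triangular because $\Lambda(0)$ is. Its norm is at most $\max_{|z|=1}\|\Lambda(z)\|$, and its inverse is $\mathsf T_N(\Lambda^{-1})$. Hence the equation $\mathsf T_k(\Lambda)X=\epsilon$, with $\epsilon\sim N(0,I)$, defines a linear SEM whose covariance matrix has spectrum in $[K^{-1},K]$.

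Intervene on the $k$ odd vertices, and let $x_t$ be the effect of vertex $1$ on vertex $2t+2$. The equations of the even vertices say that $x_0,\dots,x_{k-1}$ are the first Taylor coefficients of the solution of

$$
\Lambda_{22}(z)x(z)+\Lambda_{21}(z)=0. \tag{6}
$$

The only singularity of $x=-f_2/(\omega f_1)$ in $\overline{\mathbb D}$ is a simple pole at $r$. Thus $x_t=Cr^{-t}+O(1)$ with $C\ne0$. Taking $t=k-1$ proves the claim. ∎

### A.4. Proof of Proposition 3.1

Let $\Delta=\mathrm{diag}(\lambda,\dots,\lambda^k)$ and $E=\hat T_{AA}-T_{AA}$. The matrix $E$ is strictly upper triangular. In the maximum row sum norm,

$$
\|\Delta (T_{AA})^{-1}\Delta^{-1}\|_\infty\le kH,\qquad
\|\Delta E\Delta^{-1}\|_\infty\le M\delta,\qquad
\|\Delta\theta^A\|_\infty\le MH\sqrt v\,\lambda^k .
$$

A Neumann series gives $\|\Delta(\hat T_{AA})^{-1}\Delta^{-1}\|_\infty\le2kH$. Now multiply the identity

$$
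\hat\theta^A-\theta^A=(\hat T_{AA})^{-1}(\hat T_{Ap}-T_{Ap}-E\theta^A)
$$

by $\Delta$. This yields $\|\Delta(\hat\theta^A-\theta^A)\|_\infty\le2kH(\delta\lambda^k+M^2H\sqrt v\,\delta\lambda^k)$. The result follows because $\lambda\ge1$. ∎

## Appendix B. Proof of Theorem 4.1

*Deterministic bounds.* By (2) and (A5\*), $|T_{ij}(G)|\le\sqrt v$ for $i<p$. Back substitution gives $|((T_{AA})^{-1})_{st}|\le(1+\sqrt v)^{t-s}$.

By triangularity, the same entry is also an entry of the inverse of the diagonal block with indices $s,\dots,t$. Under (A6), Theorem 3.1 therefore bounds it by a constant times $\lambda(\kappa)^{t-s}$.

In both cases Proposition 3.1 applies with a constant $H$ and with $M\le\lambda/(\lambda-1)$. So there is a constant $C$ with the following property. If $Ck_n\delta\le1$ and $|\hat T_{ij}(G)-T_{ij}(G)|\le\delta$ for all $i<p$ and $j\le p$, then

$$
\max_{|A|\le k_n}\|\hat\theta^A(G)-\theta^A(G)\|_\infty\le Ck_n\lambda^{k_n}\delta. \tag{7}
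$$

Matching two multisets in sorted order minimizes both the largest and the average discrepancy. When the CPDAG is correct, $D_\infty$ is therefore at most the maximum over $G\in\mathcal M$ of the left side of (7), and $D_1$ is at most its average.

*Part 1.* By (A1), every linear combination of $X$ has $\psi_2$-norm at most a constant times its standard deviation. For an isotropic sub-Gaussian vector in $\mathbb R^m$ and $m+t\le n$, the sample second moment matrix is within $C\sqrt{(m+t)/n}$ of the identity in spectral norm, with probability at least $1-2e^{-t}$ [17, Theorem 4.6.1]. A union bound gives events $\mathcal G_n$, of probability tending to one, on which

$$
(1-\delta_n)\Sigma_{UU}\preceq\hat\Sigma_{UU}\preceq(1+\delta_n)\Sigma_{UU}\quad\text{for all }|U|\le q_n+2,
$$

where $\delta_n=C\sqrt{q_n\log (n)/n}=o(c_n)$.

These inequalities pass to Schur complements. On $\mathcal G_n$, for large $n$ and all $|S|\le q_n$, we obtain

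$$
|\hat\rho_{ij|S}-\rho_{ij|S}|\le4\delta_n,\qquad
|\hat\beta_{ij|S}-\beta_{ij|S}|\le4\delta_n\sqrt{\frac{\mathrm{Var}(X_j\mid S)}{\mathrm{Var}(X_i\mid S)}} .
$$

Given correct d-separation decisions, the PC algorithm uses only conditioning sets of size at most $q_n$ and returns the true CPDAG [8, 14]. It therefore does so on $\mathcal G_n$. Applying (7) with $\delta=4\sqrt v\,\delta_n$ proves part 1.

*Part 2.* Fix $i<p$, a possible parent set $S$ of $i$, and $j\notin S\cup\{i\}$. Given the regressors, $\hat\beta_{ij|S}-\beta_{ij|S}$ is centered normal with variance $\mathrm{Var}(X_j\mid S\cup\{i\})/(n\widehat{\mathrm{Var}}(X_i\mid S))$. On $\mathcal G_n$ this variance is at most $2v/n$. Hence

$$
P\Big(\mathcal G_n\cap\big\{|\hat\beta_{ij|S}-\beta_{ij|S}|>\sqrt{4vt/n}\big\}\Big)\le2e^{-t}. \tag{8}
$$

Each vertex has at most $2^{u_n}$ possible parent sets. A union bound with $t=u_n+2\log p_n+\log n$, followed by (7), gives the bound on $D_\infty$.

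For $D_1$, the hypothesis forces $k_n=O(\log n)$. On $\mathcal G_n$, back substitution bounds all true and estimated joint effects by $(2+\sqrt v)^{k_n}\le n^{C_1}$, for a constant $C_1$. Take $t=(C_1+2)\log n+2\log p_n$. Call $G$ *bad* if some $\hat T_{ij}(G)$ with $i<p$ has error above $\sqrt{4vt/n}$.

By (8), the fraction of bad DAGs, multiplied by the indicator of $\mathcal G_n$, has expectation at most $2n^{-C_1-2}$. Bad DAGs thus contribute $O_P(n^{-2})$ to the average over $\mathcal M$. For all other DAGs, (7) gives the stated rate. ∎

## Appendix C. Proofs for Section 4.3

The main task is to make the model (5) sparse and strongly faithful without losing its growth rate.

**Proposition C.1.** *Let $\kappa>1$ and $0<\xi<1$. There is an integer $q$ such that the following holds for all large $k$. There are a DAG with $O(k)$ vertices and degree at most $q$, a set $A$ of size $k$, a vertex $i\in A$, a number $\Gamma$ with $|\Gamma|\ge(\lambda(\kappa)-\xi)^k$, and Gaussian linear SEMs $P_h$ on this DAG, for $|h|\le e^{-\xi k}$, such that:*

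1. *$P_h$ has condition number at most $\kappa$, and $|\rho_{jl|S}|\ge e^{-\xi k}$ whenever $j$ and $l$ are d-connected given $S$ and $|S|\le q$;*
2. *$P_h$ is faithful for all but finitely many $h$;*
3. *$\theta_i^A(G)=h\Gamma$ for all $G\in\mathcal M$;*
4. *$\mathrm{KL}(P_h,P_{-h})\le2\sqrt\kappa\,h^2$.*

### C.1. Proof of Proposition C.1

We continue to write $K=\sqrt\kappa$.

**Step 1: truncation.** The function $\lambda(\cdot)$ is continuous by (1). Take (5) for a condition number slightly below $\kappa$, and truncate its Taylor series at a large degree $J$. We denote the resulting real matrix polynomial by $\Lambda$ again. By uniform convergence on $\overline{\mathbb D}$ and Rouché's theorem, we can arrange the following.

- $\Lambda(0)$ is lower triangular, and $\|\Lambda\|^2,\|\Lambda^{-1}\|^2\le K_1$ on $\overline{\mathbb D}$, for some $K_1<K$.
- $\Lambda_{22}(z)=(1-\mu z)\psi(z)$, where $\psi$ has no zero in $\overline{\mathbb D}$ and $\mu>\max\{1,\lambda(\kappa)-\xi\}$. The zero $1/\mu$ is real because it is the only one in the disc.
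- $\Lambda_{21}(1/\mu)\ne0$.

Fix $\mu'$ with $\max\{1,\lambda(\kappa)-\xi\}<\mu'<\mu$. Fix $0<\xi'\le\xi/45$ with $e^{10\xi'}<\mu'$. Let $L\ge2J+1$ be an integer that is large in terms of these choices but does not depend on $k$. Put

$$
q=2L+1,\qquad m=2(L+k),\qquad c=e^{-\xi'k}.
$$

Let $G_0$ be the DAG on $\{1,\dots,m\}$ with $s\to t$ exactly when $0<t-s\le L$. The precision matrix $\Omega^0=\mathsf T_{L+k}(\Lambda)^T\mathsf T_{L+k}(\Lambda)$ has bandwidth at most $L$ and spectrum in $[K_1^{-1},K_1]$.

We call a model *$c$-faithful* if $|\mathrm{Cov}(X_j,X_l\mid S)|\ge c$ for all d-connected triples $(j,l,S)$ with $|S|\le q$.

**Step 2: strong faithfulness.** We adapt the fractional moment method of Aizenman and Molchanov [1]. Let $\Omega=\Omega^0+E$, where $E$ is symmetric, the entries $E_{st}$ with $0<t-s\le L$ are independent and uniform on $[-L^{-2},L^{-2}]$, and the diagonal and the entries outside the band are zero. Then $\|E\|\le2/L$. For large $L$, the spectrum of $\Omega$ lies in $[K_2^{-1},K_2]$ for a fixed $K_2<K$. Since $\Omega$ is banded, $N(0,\Omega^{-1})$ is a linear SEM on $G_0$.

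Suppose that $j<l$ are d-connected given $S$. As $G_0$ has no v-structures, its skeleton contains a path from $j$ to $l$ that avoids $S$. By the band structure, it contains an increasing one. Take a shortest such increasing path $j=v_0<\dots<v_\ell=l$. Then $v_{t+2}-v_t>L$, so $\ell\le2m/L+1$.

Let $W_t=\{1,\dots,m\}\setminus(S\cup\{v_0,\dots,v_{t-1}\})$ and $Q^{(t)}=(\Omega_{W_tW_t})^{-1}$. Then $Q^{(0)}_{jl}=\mathrm{Cov}(X_j,X_l\mid S)$. For $t<\ell$, block inversion gives

$$
Q^{(t)}_{v_tl}=-Q^{(t)}_{v_tv_t}\sum_{u\in W_{t+1}}\Omega_{v_tu}Q^{(t+1)}_{ul}.
$$

All diagonal entries of each $Q^{(t)}$ are at least $1/K$. The matrix $Q^{(t+1)}$ does not involve $E_{v_tv_{t+1}}$, so the sum is affine in this variable, with slope $Q^{(t+1)}_{v_{t+1}l}$. Moreover, $\mathrm E|x+E_{v_tv_{t+1}}|^{-1/2}\le2L$ for every real $x$. Backward induction on $t$ yields

$$
\mathrm E\,|\mathrm{Cov}(X_j,X_l\mid S)|^{-1/2}\le(2L\sqrt K)^{\ell+1}. \tag{9}
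$$

In particular, the model is almost surely faithful. Now sum (9) over the at most $(m+1)^{q+2}$ d-connected triples with $|S|\le q$. This shows that, for some faithful realization, all their partial covariances have absolute value at least

$$
(m+1)^{-2q-4}(4L^2K)^{-2m/L-2}.
$$

We take $L$ so large that $(4/L)\log(4L^2K)<\xi'$. For large $k$ this realization is then $c$-faithful, and we fix it.

**Step 3: the growth survives.** Let $A=\{2L+1,2L+3,\dots,m-1\}$ and $i=2L+1$. For $0\le t<k$, let $x_t$ be the effect of $i$ on the vertex $w_t=2L+2+2t$ in the intervention on $A$. Put $M_t=\max\{1,|x_0|,\dots,|x_t|\}$, $M_{-1}=1$ and $x_{-1}=0$. The constants $C$ in this step depend on neither $L$ nor $k$.

The perturbation $E$ changes the covariance matrix by at most $C/L$ in spectral norm. It therefore changes the vector of incoming weights of each vertex by at most $C/L$ in Euclidean norm. Since there are at most $L$ parents, the change in $\ell_1$-norm is at most $C/\sqrt L$.

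So the coefficient of $z^t$ in (6) now has an error of at most $CM_{t-1}/\sqrt L$. We divide by $\psi$, whose reciprocal has absolutely summable Taylor coefficients. With $\gamma(z)=\sum_t\gamma_tz^t=-\Lambda_{21}(z)/\psi(z)$, we obtain

$$
|x_t-\mu x_{t-1}-\gamma_t|\le CM_{t-1}/\sqrt L. \tag{10}
$$

For $E=0$ the left side vanishes, and $\mu^{-t}x_t\to\gamma(1/\mu)\ne0$. Hence there is a fixed $t_1$ at which the unperturbed sequence satisfies

$$
|x_{t_1}|>M_{t_1-1},\qquad \sup_t|\gamma_t|<\tfrac12(\mu-\mu')|x_{t_1}| .
$$

By (10), these strict inequalities also hold for the perturbed sequence when $L$ is large. We may further assume that $C/\sqrt L\le(\mu-\mu')/2$ in (10). Induction then gives $M_t=|x_t|$ and

$$
\mu'|x_t|\le|x_{t+1}|\le2\mu|x_t|\qquad(t_1\le t<k-1). \tag{11}
$$

From now on $L$ is fixed and $k$ is large. Set $w=w_{k-1}$ and $\Gamma=x_{k-1}$. By (11), $|\Gamma|\ge(\mu')^{k-1-t_1}\ge(\lambda(\kappa)-\xi)^k$.

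Put $g=c^5$. Let $t\ge t_1$ be the last index with $|x_t|\le g^2|\Gamma|$. It exists because $e^{10\xi'}<\mu'$. Set $w'=w_t$ and $\tau=x_t/\Gamma$. Then (11) gives

$$
g^2/(2\mu)\le|\tau|\le g^2 .
$$

It also gives $k-t\to\infty$, so $w$ and $w'$ are not adjacent.

**Step 4: two extra sources.** To fix the edge orientations, we give vertex $1$ two independent standard normal parents $U$ and $U'$. Each has weight $\eta\,\mathrm{Var}(X_1)$, where $\eta\in[c,2c]$. We reduce the error variance of $X_1$ so that the law of $(X_1,\dots,X_m)$ is unchanged. For $S\subseteq\{1,\dots,m\}$,

$$
\mathrm{Cov}(U,X_j\mid S)=\eta\,\mathrm{Cov}(X_1,X_j\mid S),\qquad
\mathrm{Cov}(U,U'\mid S)=-\eta^2\mathrm{Var}(\mathrm E[X_1\mid X_S]).
$$

Up to exchanging $U$ and $U'$, there are three kinds of pairs.

- For two old vertices, d-connection is unaffected by $U$ and $U'$. Conditioning on either or both changes the partial covariance by $O(\eta^2)$.
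- $U$ and $j$ are d-connected given $S$, or given $S\cup\{U'\}$, only if $1\notin S$ and $j$ equals $1$ or is d-connected to $1$ given $S$. Conditioning also on $U'$ multiplies the partial covariance by $1+O(\eta^2)$.
- $U$ and $U'$ are d-connected only if $S\ne\emptyset$. In that case $\mathrm{Var}(\mathrm E[X_1\mid X_S])\ge c^2/K$, as one sees by regressing on a single element of $S$.

For conditioning sets of size at most $q$, this gives the lower bounds $c/2$, $c^2/2$ and $c^4/K$, respectively. The enlarged model is thus $g$-faithful.

For larger sets, the same computations show that each d-connected partial covariance is nonzero for all sufficiently small $\eta>0$. It is therefore a nonzero rational function of $\eta$. We choose $\eta\in[c,2c]$ outside the finitely many zeros, so the model is also faithful.

**Step 5: the response.** We add a last variable

$$
X_p=\nu X_{w'}+\nu_1X_w+\epsilon_p,\qquad \nu_1=h-\nu\tau,
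$$

where $\epsilon_p$ is an independent standard normal variable, $\nu\in[g,2g]$, and $|h|\le e^{-\xi k}\le g^4$. Then $g^3/(4\mu)\le|\nu_1|\le3g^3$. This defines $P_h$.

The DAG has degree at most $q$. The covariance matrix differs from $\mathrm{diag}(\Omega^{-1},I_3)$ by $o(1)$ in spectral norm, so its spectrum lies in $[K^{-1},K]$. Also $\mathrm{KL}(P_h,P_{-h})=2h^2\mathrm{Var}(X_w)$, which proves claim 4.

Triples that do not involve $p$ are unchanged. For $p\notin S$ and $j,l\ne p$,

$$
\mathrm{Cov}(X_p,X_j\mid S)=\nu\,\mathrm{Cov}(X_{w'},X_j\mid S)+\nu_1\mathrm{Cov}(X_w,X_j\mid S), \tag{12}
$$

$$
\mathrm{Cov}(X_j,X_l\mid S\cup\{p\})=\mathrm{Cov}(X_j,X_l\mid S)-\frac{\mathrm{Cov}(X_p,X_j\mid S)\,\mathrm{Cov}(X_p,X_l\mid S)}{\mathrm{Var}(X_p\mid S)}. \tag{13}
$$

Let $|S|\le q$. If $p$ and $j$ are d-connected given $S$, then at least one covariance on the right of (12) is nonzero, and a nonzero one has absolute value at least $g$. If the first is nonzero, its term dominates, and (12) has absolute value at least $g^2/2$. Otherwise (12) has absolute value at least $g^4/(4\mu)$.

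Next, suppose that $j$ and $l$ are d-connected given $S\cup\{p\}$. The last term in (13) is $O(g^2)$, so (13) has absolute value at least $g/2$ if its first term is nonzero. Otherwise $S$ d-separates $j$ and $l$. Both are then d-connected to $p$ given $S$, by the composition and weak union properties of d-separation. So (13) has absolute value at least a constant times $g^8$.

All relevant partial correlations are therefore at least $g^9\ge e^{-\xi k}$ in absolute value. This proves claim 1.

For arbitrary $S$, the same argument shows that (12) and (13) are nonzero for d-connected triples whenever $\nu$ and $\nu_1/\nu$ are small enough and nonzero. They are thus nonzero rational functions of $(\nu,h)$. We choose $\nu\in[g,2g]$ so that none of them vanishes identically in $h$. This proves claim 2.

**Step 6: identification.** In the constructed DAG, $\theta_i^A=\nu\tau\Gamma+(h-\nu\tau)\Gamma=h\Gamma$.

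Let $G$ be any Markov equivalent DAG. It contains the v-structures $U\to1\leftarrow U'$ and $w'\to p\leftarrow w$. It also contains $1\to t$ for $2\le t\le L+1$, since $U\to1\leftarrow t$ would be a new v-structure.

We show by induction on $t\ge L+2$ that $G$ contains $s\to t$ for $t-L\le s<t$. Put $s'=\max\{1,s-L\}$. We already know that $s'\to s$ is in $G$, and $s'$ is not adjacent to $t$. The orientation $t\to s$ would therefore create a new v-structure.

Hence every edge at $p$, and every edge at a vertex in $\{L+2,\dots,m\}$, has the same orientation throughout $\mathcal M$. These vertices keep their parents and incoming weights, and all directed paths from $A$ stay among them. This proves claim 3. ∎

### C.2. Proofs of Theorem 4.2 and Corollary 4.1

Choose $\xi\in(0,1)$ so small that $s\xi<\min\{d,1/2\}$ and $s\log(\lambda(\kappa)-\xi)>s\log\lambda(\kappa)-\alpha/2$. Apply Proposition C.1 with $k=\lfloor s\log n\rfloor$, so that $e^{-\xi k}\ge n^{-s\xi}\ge n^{-d}$.

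Every $h$ with $h\Gamma\in[t_n,2t_n]$ satisfies $|h|=O(n^{-1/2-\alpha/2})$, and hence lies in the permitted range for large $n$. Pick one for which $P_h$ and $P_{-h}$ are both faithful, and set $P_\pm=P_{\pm h}$. Then $n\,\mathrm{KL}(P_+,P_-)=O(n^{-\alpha})$, and Pinsker's inequality completes the proof of Theorem 4.2. ∎

Part 1 of Corollary 4.1 follows from Theorem 4.1, because $\lambda(\kappa)^{k_n^*}=\sqrt n$ and $u_n=O(n^{1-b})$.

For part 2, choose $s>1/(2\log\lambda(\kappa))$ such that $s\log n\le k_n$ for large $n$. Choose $\alpha$ so small that $t_n=1$. The sign of the average of any estimate of $\Theta_i^A$ is a test between $P_+$ and $P_-$. By Theorem 4.2, this test errs with probability at least $1/2-o(1)$ under one of the two laws. Whenever it errs, the $d_1$ error is at least one. The two models have the same DAG, so the argument also covers estimators that are given the DAG. ∎
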